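# Nearly Minimax Subsampling for the Slopes of Gaussian Mixture Regression without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to powers of $\log n$, how accurately the slope distribution of a Gaussian mixture regression can be estimated from $r$ of $n$ observations. The components may overlap or coincide, and their intercepts and variances are unknown. The dimension and an upper bound $J$ on the number of components are fixed, the parameter space is compact, and the covariates satisfy conditions that cover normal, lognormal and $t$ distributions. The minimax Wasserstein risk is $r^{-1/2}$ plus a resolution limit computed from the joint tail of the covariates and the integer vectors $\mathbf k$ with $\prod_l(k_l+1)\le 2J$. It is attained by unweighted maximum likelihood on a stratified subsample selected without a pilot sample or responses. The lower bound covers all sequential accept–reject schemes, including response-dependent ones. For multivariate $t$ covariates with $2<\alpha\le 4J-2$ degrees of freedom, about $n^{2/\alpha}$ observations are necessary and sufficient to reach the full-data minimax rate $n^{-1/\alpha}$. A similar criterion decides whether the number of components, with distinct slopes and weights bounded below, can be selected from a subsample.

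**Keywords** *exponential sums; hyperbolic cross; massive data; minimax risk; order selection*

## 1 Introduction

A finite mixture of regression (FMR) model describes a population made up of latent groups, each with its own linear relationship between a response and covariates. Massive data are most valuable for this model when the groups are hard to tell apart or their number is unknown. In these cases the Fisher information is singular or nearly singular.

Subsampling lowers the cost of fitting such models. Wang et al. (2018) chose sampling probabilities for logistic regression by minimizing an asymptotic variance, and Wang and Kim (2020) improved on inverse probability weighting. Wang et al. (2019) selected units with extreme covariate values for linear regression, and Liu et al. (2023) carried this idea over to clusterwise regression. Yang et al. (2026) gave a general information-based selection method. For Gaussian FMR models, Lee et al. (2023) derived optimal probabilities for a weighted estimator, assuming a known number of components and a nonsingular information matrix. They left open how to select the number of components and how to avoid the weights.

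Singular mixtures have mostly been studied without subsampling. Heinrich and Kahn (2018) obtained the worst-case Wasserstein rate $n^{-1/(4J-2)}$ for one-parameter mixtures with $J$ components. Wu and Yang (2020) and Doss et al. (2023) treated Gaussian location mixtures, and a recent preprint (arXiv:2612.49006) allows unequal covariances. For regression mixtures, Kwon et al. (2021) covered two symmetric components with Gaussian covariates. Ho et al. (2022) and Khalili et al. (2026) gave rates for overfitted models at a fixed true parameter. Holzmann and Meister (2020) showed that the tail of a scalar covariate affects the optimal rate in nonparametric random coefficient regression. These results do not say what the best subsample can achieve in a singular FMR model.

In this paper, we answer that question up to logarithmic factors for the distribution of the slopes. We work in fixed dimension, on a compact parameter space, and under three conditions on the covariates. One simple design is nearly minimax for every subsample size, every fixed $J$ and every covariate distribution considered. It needs no weights, and it also selects the number of components under a nearly necessary condition.

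The answer depends on the joint tail of the covariates, even when all data are used. For normal covariates the full-data rate has the familiar form $n^{-1/\kappa}$ with $\kappa=4J-2$. For independent $t$ covariates $\kappa$ grows at most logarithmically in $J$, and for multivariate $t$ covariates it is bounded in $J$. In both $t$ cases a good subsample attains the root-$r$ rate, up to logarithms and without separation, once $n$ exceeds a suitable power of $r$. This can require units that are extreme in several coordinates at once. The main tool is an inequality for exponential sums on boxes with unequal sides.

Section 2 presents the model, the algorithm and the main theorems. Section 3 works out explicit rates, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Mixture Regression Models and Minimax Subsampling Strategy

### 2.1 Gaussian Mixture Regression without Separation

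Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf x,y)$, where $\mathbf x\in\mathbb R^d$ does not contain the constant. With $\phi$ the standard normal density, the model is

$$f(y|\mathbf x;\boldsymbol\theta)=\sum_{j=1}^J\frac{p_j}{\sigma_j}\,\phi\!\left(\frac{y-a_j-\mathbf x^{\mathrm T}\boldsymbol\beta_j}{\sigma_j}\right).\tag{1}$$

Throughout, $\|\cdot\|$ is the maximum norm, $L=\log n$, and $d\ge1$, $J\ge2$ and $B\ge1$ are fixed. The parameter space $\Theta_J$ is defined by

$$p_j\ge0,\quad \sum_jp_j=1,\quad |a_j|\le B,\quad \|\boldsymbol\beta_j\|\le B,\quad B^{-1}\le\sigma_j\le B .$$

Weights may vanish and components may coincide, so we regard $\Theta_j$ as a subset of $\Theta_J$ for $j\le J$.

The target is the slope distribution $G_{\boldsymbol\theta}=\sum_jp_j\delta_{\boldsymbol\beta_j}$. The intercepts and variances are nuisance parameters. The loss is the Wasserstein distance $W(G,G')$, the smallest value of $E\|\mathbf b-\mathbf b'\|$ over couplings of $\mathbf b\sim G$ and $\mathbf b'\sim G'$.

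Products of vectors, scalar powers of vectors and inequalities between vectors are taken coordinatewise. For a vector $\mathbf k$ of nonnegative integers, write $|\mathbf k|=\sum_lk_l$ and $\mathbf u^{\mathbf k}=\prod_lu_l^{k_l}$.

### 2.2 Estimation and Minimax Subsampling Strategy

#### 2.2.1 Subsampling Schemes and the Proposed Estimator

A *subsampling scheme* knows all covariates, may use external randomization, and proceeds in steps. At each step it uses its record so far to pick a unit $i$ that has not been retained and a function $\pi:\mathbb R\to[0,1]$. It retains the unit with probability $\pi(y_i)$. If the unit is retained, $y_i$ is added to the record. Otherwise only the rejection is recorded. Units may be visited repeatedly, and at most $r$ are retained.

This class includes adaptive response-free designs and multistage Poisson sampling. Through rejection sampling, it also includes sampling with replacement proportionally to any bounded function of $(\mathbf x_i,y_i)$, such as a truncated version of the score norms of Lee et al. (2023). It gives no access to sums over unretained responses. Define

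$$\mathcal R(n,r)=\inf\ \sup_{\boldsymbol\theta\in\Theta_J}E_{\boldsymbol\theta}W(\hat G,G_{\boldsymbol\theta}),$$

where the infimum is over all schemes and all estimators based on the covariates and the record. In particular, $\mathcal R(n,n)$ is the unrestricted full-data minimax risk.

For $\mathbf t\in\mathbb Z^d$, call $\{\mathbf x:2^{t_l}\le|x_l|<2^{t_l+1}\text{ for all }l\}$ a *cell*. Algorithm 1 spreads the subsample as evenly as possible over the cells.

> **Algorithm 1** Dyadic Subsampling.
>
> 1. Count the number $n_D$ of units in each nonempty cell $D$. Let $\bar r$ be the largest integer in $[0,n]$ with $\sum_D\min(n_D,\bar r)\le r$.
> 2. From each cell, draw $r_D=\min(n_D,\bar r)$ units at random without replacement.
> 3. Form the unweighted log-likelihood $\ell^*(\boldsymbol\theta)=\sum_i\log f(y_i^*|\mathbf x_i^*;\boldsymbol\theta)$ of the subsample. Return a maximizer $\tilde{\boldsymbol\theta}$ over $\Theta_J$ and
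> $$\tilde J\in\arg\max_{1\le j\le J}\Big\{\max_{\Theta_j}\ell^*-jL^2\Big\}.$$

Steps 1 and 2 use neither $J$, the responses, nor the covariate distribution.

To state the assumptions, let $P(D)=P(\mathbf x\in D)$ and

$$S(\mathbf T)=P(|x_l|\ge T_l\text{ for all }l),\qquad \mathbf T\in(0,\infty)^d .$$

**Assumption 1.** *The covariate has a density $q$, and $E(|x_l|^\gamma+|x_l|^{-\gamma})<\infty$ for some $\gamma>0$ and all $l$.*

**Assumption 2.** *For some $A\ge1$, all $\mathbf T,\mathbf T'\in(0,\infty)^d$ and all $\lambda\in[0,1]$,*
$$S\big(\mathbf T^\lambda\mathbf T'^{\,1-\lambda}/A\big)\ge A^{-1}S(\mathbf T)^\lambda S(\mathbf T')^{1-\lambda}.$$

**Assumption 3.** *For some $A\ge1$ and every cell with $P(D)>0$,*
$$\sup_Dq\le A\,[\log\{e/P(D)\}]^A\,P(D)/\mathrm{vol}(D).$$

Assumption 1 limits the number of occupied cells. Assumption 2 says that the joint tail is approximately log-concave on the logarithmic scale. Assumption 3 prevents concentration on a tiny part of a cell. All three hold for nonsingular multivariate normal, lognormal and $t$ distributions, and for independent $t$ coordinates; see Section S6.

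#### 2.2.2 Minimax Risk and Selection of the Number of Components

Let $m(\mathbf T)=\min\{r,nS(\mathbf T)\}$. This is roughly the number of subsample points that can satisfy $|x_l|\ge T_l$ for all $l$. Define the hyperbolic cross

$$H_N=\Big\{\mathbf k\in\{0,1,\dots\}^d:\ \prod_l(k_l+1)\le N\Big\}$$

and, for $\varepsilon>0$,

$$I^{\mathbf k}(\varepsilon)=\sup_{\mathbf u\in(0,1]^d}m(\mathbf u/\varepsilon)\,\mathbf u^{2\mathbf k},\qquad I_N(\varepsilon)=\min_{\mathbf k\in H_N}I^{\mathbf k}(\varepsilon).\tag{2}$$

To interpret (2), take a grid of slope vectors with spacing $\varepsilon$ and $k_l+1$ points in direction $l$. Assign its points alternately to two mixtures, with binomial weights. A unit with covariate of size $\mathbf u/\varepsilon$ carries information of order $\mathbf u^{2\mathbf k}$ for distinguishing these mixtures. The *resolution limit* is

$$\varepsilon_*=\varepsilon_*(n,r)=\inf\{\varepsilon>0:I_{2J}(\varepsilon)\ge1\}.\tag{3}$$

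**Theorem 1.** *Under Assumptions 1–3, there is a constant $C$, depending only on $J,d,B$ and the covariate distribution, such that for all $C\le r\le n$,*

$$L^{-C}\big(r^{-1/2}+\varepsilon_*\big)\ \le\ \mathcal R(n,r)\ \le\ \sup_{\boldsymbol\theta\in\Theta_J}E_{\boldsymbol\theta}W(G_{\tilde{\boldsymbol\theta}},G_{\boldsymbol\theta})\ \le\ L^{C}\big(r^{-1/2}+\varepsilon_*\big).$$

The same index governs the choice of the number of components. Let $\Theta_j(\Delta)$ consist of the parameters in $\Theta_j$ whose $j$ weights are at least $4^{-J}$ and whose slope vectors are pairwise at least $\Delta$ apart.

**Theorem 2.** *Under Assumptions 1–3, there is a constant $C$ as in Theorem 1 such that the following hold for $C\le r\le n$, $2\le J_0\le J$ and $0<\Delta\le1/(3J)$.*

*(a) For every $j\le J$ and $\boldsymbol\theta\in\Theta_j$, $P_{\boldsymbol\theta}(\tilde J\le j)\ge1-C/n$. If $I_{2J_0-1}(\Delta)\ge L^C$, then $P_{\boldsymbol\theta}(\tilde J=J_0)\ge1-C/n$ for every $\boldsymbol\theta\in\Theta_{J_0}(\Delta)$.*

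*(b) If $I_{2J_0-1}(\Delta)\le L^{-C}$, there are $\boldsymbol\theta^+\in\Theta_{J_0}(\Delta)$ and $\boldsymbol\theta^-\in\Theta_{J_0-1}(\Delta)$ such that every scheme and selection rule returns the wrong number with probability at least $1/3$ under one of them.*

The difficulty in both theorems is to show that no arrangement of slopes, including clusters nested at many scales, is harder than the grids. Let $\mathcal E_N$ be the set of functions $F(\boldsymbol\xi)=\sum_{j=1}^Nc_j\exp(\mathrm i\boldsymbol\beta_j^{\mathrm T}\boldsymbol\xi)$ with arbitrary $c_j\in\mathbb C$ and $\boldsymbol\beta_j\in\mathbb R^d$. Write

$$\|F\|_{\mathbf T}=\max\{|F(\boldsymbol\xi)|:|\xi_l|\le T_l\text{ for all }l\},$$

and write $\|F\|_R$ when every $T_l$ equals $R$.

**Theorem 3.** *Let $N\ge2$, $F\in\mathcal E_N$ and $R>0$. For each $\mathbf k\in H_N$, choose any $\mathbf u_{\mathbf k}\in(0,1]^d$. Then there are weights $\lambda_{\mathbf k}\ge0$ with sum one such that, for $\mathbf u=\prod_{\mathbf k}\mathbf u_{\mathbf k}^{\lambda_{\mathbf k}}$,*

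$$\|F\|_{R\mathbf u}\ \ge\ c\,\|F\|_R\prod_{\mathbf k\in H_N}\big(\mathbf u_{\mathbf k}^{\mathbf k}\big)^{\lambda_{\mathbf k}},$$

*where $c>0$ depends only on $N$ and $d$.*

**Remark 1.** *Applying the Turán–Nazarov inequality (Nazarov, 1993) one coordinate at a time gives the exponent $N-1$ in every coordinate. Theorem 3 replaces it by exponents in $H_N$, and allows a different box to be chosen for each exponent. The hyperbolic cross is known to govern exact interpolation and identity testing (Sauer, 2018; Forbes et al., 2018). The related principle that logarithmically many coordinates suffice appears in population recovery (Wigderson and Yehudayoff, 2016). Here we need bounds that are uniform over all positions of the slopes.*

## 3 Examples

### 3.1 Explicit Rates

We write $\approx$ for equality up to powers of $\log n$, with $C\le r\le n$.

**Corollary 1.** *(a) If $\mathbf x$ is nonsingular normal, then $\mathcal R(n,r)\approx r^{-1/(4J-2)}$.*

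*(b) If $\mathbf x$ is nonsingular multivariate $t$ with $\alpha$ degrees of freedom, then*

$$\mathcal R(n,r)\approx r^{-1/2}+\begin{cases}n^{-1/\alpha},&\alpha\le4J-2,\\ (r/n)^{1/\alpha}\,r^{-1/(4J-2)},&\alpha>4J-2.\end{cases}$$

*(c) If the coordinates of $\mathbf x$ are independent $t_\alpha$ variables, then*

$$\mathcal R(n,r)\approx r^{-1/2}+\sup_{0<\lambda\le1}\big(r^{1-\lambda}n^\lambda\big)^{-1/\kappa(\lambda\alpha)},\qquad \kappa(a)=\max_{\mathbf k\in H_{2J}}\sum_l\min(2k_l,a).$$

*In particular, $\mathcal R(n,n)\approx n^{-1/2}+n^{-1/\kappa(\alpha)}$ in case (c).*

Uniform subsampling has minimax risk $\mathcal R(r,r)$. In case (a), therefore, no scheme improves on it by more than logarithmic factors. In case (b) with $2<\alpha\le4J-2$, a subsample of size $r\approx n^{2/\alpha}$ is necessary and sufficient for the full-data rate.

In case (c), a vector in $H_{2J}$ has at most $d_J=\min\{d,\lfloor\log_2(2J)\rfloor\}$ nonzero entries, so $\kappa(a)\le ad_J$. It follows that $\mathcal R(n,r)\approx r^{-1/2}$ whenever $n\ge r^{\alpha d_J/2}$. Tables 1 and 2 show that covariates with identical marginal distributions can have different rates.

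**Table 1:** The value $\kappa$ in the full-data rate $n^{-1/\kappa}$, for $d\ge4$.

| Covariates | $J=2$ | $J=3$ | $J=4$ | $J=6$ | $J=8$ |
|---|---|---|---|---|---|
| Normal | 6 | 10 | 14 | 22 | 30 |
| Independent $t_5$ | 5 | 6 | 7 | 9 | 10 |
| Independent $t_3$ | 4 | 5 | 6 | 7 | 8 |
| Multivariate $t_3$ | 3 | 3 | 3 | 3 | 3 |

**Table 2:** Worst-case rates, up to logarithms, for $J=2$ and $d\ge2$.

| Covariates | Uniform subsampling | Algorithm 1 |
|---|---|---|
| Normal | $r^{-1/6}$ | $r^{-1/6}$ |
| Independent $t_3$ | $r^{-1/4}$ | $r^{-1/2}+n^{-1/6}r^{-1/12}$ |
| Multivariate $t_3$ | $r^{-1/3}$ | $r^{-1/2}+n^{-1/3}$ |

Order selection can require far fewer units than estimation. For multivariate $t$ covariates with $\alpha\le4J_0-4$,

$$\min(r,cn\Delta^\alpha)\le I_{2J_0-1}(\Delta)\le Cn\Delta^\alpha .\tag{4}$$

By Theorem 2, the critical separation is then $\Delta\approx n^{-1/\alpha}$ for every $r\ge L^C$. Thus a polylogarithmic subsample reaches the full-data threshold up to logarithms.

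### 3.2 Selection by One Coordinate at a Time

The method of Wang et al. (2019) takes units that are extreme in a single coordinate. For singular mixtures this can lose a power of $r$.

**Corollary 2.** *Let $J\ge4$, $d\ge3$ and $C\le r\le n$, and let the coordinates be independent $t_\alpha$ variables with $\alpha>2$. Suppose a scheme visits only units that are among the $r$ largest or $r$ smallest in some coordinate. Then every estimator based on it has worst-case risk at least $c\,r^{-1/4}L^{-2}$.*

In the same setting, Algorithm 1 has risk $\approx r^{-1/2}$ when $n=\lceil r^{\alpha d_J/2}\rceil$.

## 4 Conclusion

Under Assumptions 1–3, we found the minimax risk of subsampling for the slope distribution of a Gaussian FMR model, up to logarithmic factors. Finitely many grid-shaped alternatives determine both the resolution limit and the difficulty of selecting the number of components. Equal allocation over dyadic cells, followed by an unweighted fit, is nearly optimal for both tasks.

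Several questions remain. The powers of $\log n$ are not optimized and may be large, and $d$ and $J$ are fixed. The results concern a global maximizer of the subsample likelihood and do not guarantee that the EM algorithm finds one. They also give no rates for the intercepts or variances.

## Supplementary Material

Constants $c,C>0$ may change from line to line. They depend only on $J,d,B$ and the covariate distribution, and in Section S1 only on $N$ and $d$. We take $r$, and hence $n$, sufficiently large. The symbol $\asymp$ means equality up to such constants.

### S1 Proof of Theorem 3

We use the following result of Nazarov (1993). If $d=1$, $F\in\mathcal E_N$, and $E$ is a measurable subset of an interval $Q$ with relative length at least $\rho>0$, then $\sup_Q|F|\le(C/\rho)^{N-1}\sup_E|F|$.

For a box $Q\subset\mathbb R^d$ and a subset $E$ of relative volume at least $\rho$, it implies

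$$\sup_Q|F|\le C\rho^{-dN}\sup_E|F|.\tag{5}$$

Indeed, write $Q=Q_1\times Q'$. The points of $Q'$ over which $E$ has relative length at least $\rho/2$ form a set $E'$ of relative volume at least $\rho/2$. The univariate inequality bounds $F$ on $Q_1\times E'$, and induction on $d$ gives (5). In particular,

$$\|F\|_{a\mathbf T}\le Ca^{C}\|F\|_{\mathbf T},\qquad a\ge1.\tag{6}$$

**Lemma 1.** *Let $F\in\mathcal E_N$ and $U\subset\{1,\dots,N\}$. Suppose $\|\mathbf T(\boldsymbol\beta_j-\boldsymbol\beta_{j'})\|\ge1$ whenever $j\in U$ and $j'\notin U$. Then $|\sum_{j\in U}c_j|\le C\|F\|_{\mathbf T}$. If also $\|\mathbf T(\boldsymbol\beta_j-\mathbf b)\|\le N$ for some $\mathbf b$ and all $j\in U$, then*

$$\mathbf T^{\mathbf k}\Big|\sum_{j\in U}c_j(\boldsymbol\beta_j-\mathbf b)^{\mathbf k}\Big|\le C\|F\|_{\mathbf T},\qquad\mathbf k\in H_N.$$

*Proof.* For the first claim take $\mathbf k=\mathbf 0$ and $\mathbf b=\mathbf 0$ below. Put $\mathbf z_j=\mathbf T(\boldsymbol\beta_j-\mathbf b)$. Fix a smooth function $\chi$ supported in $(-1,1)^d$ with $\chi(\mathbf 0)=1$, and let

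$$\psi(\mathbf z)=\mathbf z^{\mathbf k}\Big[1-\prod_{j\in U}\{1-\chi(\mathbf z-\mathbf z_j)\}\Big].$$

Then $\psi(\mathbf z_j)$ equals $\mathbf z_j^{\mathbf k}$ for $j\in U$ and zero otherwise. The support of $\psi$ has bounded volume, and each derivative of $\psi$ is bounded in terms of its order, $N$ and $d$. Hence $\psi(\mathbf z)=\int w(\boldsymbol\zeta)\exp(\mathrm i\mathbf z^{\mathrm T}\boldsymbol\zeta)\,d\boldsymbol\zeta$, where $|w(\boldsymbol\zeta)|\le C_M(1+\|\boldsymbol\zeta\|)^{-M}$ for every $M$. By (6),

$$\Big|\sum_jc_j\psi(\mathbf z_j)\Big|\le\int|w(\boldsymbol\zeta)|\,|F(\mathbf T\boldsymbol\zeta)|\,d\boldsymbol\zeta\le C\|F\|_{\mathbf T}.\qquad\square$$

**Lemma 2.** *Let $\mathbf z_1,\dots,\mathbf z_N\in[-N,N]^d$ and $\mu_{\mathbf k}=\sum_jc_j\mathbf z_j^{\mathbf k}$. Then*

$$\max_{\|\boldsymbol\zeta\|\le1}\Big|\sum_jc_j\exp(\mathrm i\mathbf z_j^{\mathrm T}\boldsymbol\zeta)\Big|\le C\max_{\mathbf k\in H_N}|\mu_{\mathbf k}|.$$

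*Proof.* Let $Q=\{0,\dots,N-1\}^d$ and $Q'=\{0,\dots,2N-2\}^d$. By Newton's interpolation formula, $z\mapsto\exp(\mathrm i\zeta_lz)$ agrees at $z_{1l},\dots,z_{Nl}$ with a polynomial of degree less than $N$. Its coefficients are bounded, because all divided differences have modulus at most one. Multiplying over $l$ bounds the left side by $C\max_Q|\mu_{\mathbf k}|$. We may assume this maximum is positive.

Put $\Lambda=N^d$ and $w(\mathbf k)=\eta^{|\mathbf k|}\Lambda^{\mathbf k^{\mathrm T}\mathbf k}$, where $\eta\in(0,1)$ is a small constant. Let $\mathbf k$ maximize $w(\mathbf k)|\mu_{\mathbf k}|$ over $Q'$. Since $w$ is bounded above and below on $Q'$, it suffices to prove that $\mathbf k\in H_N$.

Suppose first that $\mathbf k\notin Q$. Reducing $z^{k_l}$ modulo $\prod_j(z-z_{jl})$ for each $l$ expresses $\mu_{\mathbf k}$ as a combination, with bounded coefficients, of moments $\mu_{\mathbf k'}$ with $\mathbf k'\in Q$ and $|\mathbf k'|<|\mathbf k|$. Therefore

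$$w(\mathbf k)|\mu_{\mathbf k}|\le C\eta\Lambda^{4dN^2}\max_{\mathbf k'\in Q}w(\mathbf k')|\mu_{\mathbf k'}|,$$

with $C$ independent of $\eta$. This is impossible for small $\eta$, so $\mathbf k\in Q$.

For integer vectors $\mathbf 0\le\mathbf s,\mathbf t\le\mathbf k$ we have $\mathbf k+\mathbf s-\mathbf t\in Q'$. With $v_{\mathbf s}=\eta^{|\mathbf s|}\Lambda^{2\mathbf k^{\mathrm T}\mathbf s}$, maximality gives

$$\big|v_{\mathbf s}\,\mu_{\mathbf k+\mathbf s-\mathbf t}\,v_{\mathbf t}^{-1}\big|\le|\mu_{\mathbf k}|\,\Lambda^{-(\mathbf s-\mathbf t)^{\mathrm T}(\mathbf s-\mathbf t)}.$$

The matrix with entries $v_{\mathbf s}\mu_{\mathbf k+\mathbf s-\mathbf t}v_{\mathbf t}^{-1}$ has order $\prod_l(k_l+1)\le\Lambda$ and constant diagonal $\mu_{\mathbf k}$. It is thus strictly diagonally dominant, hence nonsingular. Its rank is at most $N$, because $\mu_{\mathbf k+\mathbf s-\mathbf t}=\sum_jc_j\mathbf z_j^{\mathbf s}\mathbf z_j^{\mathbf k-\mathbf t}$. So $\prod_l(k_l+1)\le N$. $\square$

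*Proof of Theorem 3.* Call the finite numbers $1/|\beta_{jl}-\beta_{j'l}|$ the *critical scales* of coordinate $l$. Given $\mathbf T$, let $T_l^-$ be the largest critical scale strictly below $T_l$, or zero if there is none. We first show that there is $\mathbf k=\mathbf k(\mathbf T)\in H_N$ such that

$$\|F\|_{\mathbf T'}\ge c\,(\mathbf T'/\mathbf T)^{\mathbf k}\|F\|_{\mathbf T}\quad\text{for all positive }\mathbf T'\text{ with }\mathbf T^-\le\mathbf T'\le\mathbf T.\tag{7}$$

Join $j$ and $j'$ when $\|\mathbf T(\boldsymbol\beta_j-\boldsymbol\beta_{j'})\|\le1$. For some connected component $U$, the part of $F$ indexed by $U$ has norm at least $\|F\|_{\mathbf T}/N$. Let $\mathbf b$ be one of its frequencies, so that $\|\mathbf T(\boldsymbol\beta_j-\mathbf b)\|\le N$ on $U$. Lemma 2 gives $\mathbf k\in H_N$ with

$$\mathbf T^{\mathbf k}\Big|\sum_{j\in U}c_j(\boldsymbol\beta_j-\mathbf b)^{\mathbf k}\Big|\ge c\|F\|_{\mathbf T}.$$

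If $j\in U$ and $j'\notin U$, then $1/|\beta_{jl}-\beta_{j'l}|<T_l$ for some $l$. This critical scale is at most $T_l^-\le T_l'$. Lemma 1 therefore applies with $\mathbf T'$, and (7) follows.

Now shrink the box during one unit of time, starting from $\mathbf T=(R,\dots,R)$. At the start of each stage take $\mathbf k=\mathbf k(\mathbf T)$, and follow the path $t\mapsto\mathbf T\mathbf u_{\mathbf k}^{t}$. End the stage when some coordinate reaches $T_l^-$ or the total time reaches one.

Every stage except the last brings a coordinate to a critical scale that it has not reached before. There are therefore at most $dN^2$ stages. By (7), a stage of duration $t$ multiplies the norm by at least $c(\mathbf u_{\mathbf k}^{\mathbf k})^t$. Let $\lambda_{\mathbf k}$ be the total time spent with exponent $\mathbf k$. The final box is $R\mathbf u$, and multiplying the bounds over the stages proves the theorem. $\square$

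### S2 Information in the Dyadic Subsample

Assumption 2 and induction give, for a bounded number of vectors $\mathbf T_j$ and weights $\lambda_j\ge0$ with sum one,

$$m\Big(c\prod_j\mathbf T_j^{\lambda_j}\Big)\ge c\prod_jm(\mathbf T_j)^{\lambda_j}.\tag{8}$$

Fix $\mathbf u_0\in(0,1]^d$ with $S(\mathbf u_0)\ge1/2$, so that $m(\mathbf u_0)\ge r/2$. Apply (8) to $\mathbf u/\varepsilon$ and $\mathbf u_0$, and use $c\,\mathbf u^\lambda\mathbf u_0^{1-\lambda}$ as a candidate in (2). This yields

$$I_N(\varepsilon^\lambda)\ge c\,r^{1-\lambda}I_N(\varepsilon)^\lambda,\qquad0\le\lambda\le1,\ N\le2J.\tag{9}$$

The function $I_N$ is nondecreasing, $I_N(1)\ge cr$, and $I^{\mathbf k}(\varepsilon)\to0$ as $\varepsilon\to0$ for $\mathbf k\ne\mathbf 0$. Hence $0<\varepsilon_*\le1$.

The next lemma removes the nuisance parameters. Its proof uses an ascending chain argument of the kind in Novikov and Yakovenko (1999).

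**Lemma 3.** *Let $g(s)=\sum_{j=1}^{2J}w_j\exp(\mathrm ia_js-v_js^2/2)$, with $w_j\in\mathbb C$, $|a_j|\le B$ and $0\le v_j\le B^2$. Then $|g(0)|\le C\max_{1\le s\le2}|g(s)|$.*

*Proof.* Differentiating $t$ times multiplies the $j$th term by a polynomial $P_{tj}(s,\mathbf a,\mathbf v)$. Let $\mathbf P_t=(P_{tj})_j$. The module $\mathbb C[s,\mathbf a,\mathbf v]^{2J}$ is Noetherian, so $\mathbf P_M=\sum_{t<M}Q_t\mathbf P_t$ for some $M\ge1$ and polynomials $Q_t$ depending only on $J$. Thus $g$ solves the linear equation

$$g^{(M)}=\sum_{t<M}Q_t(s,\mathbf a,\mathbf v)\,g^{(t)}.$$

Consider all solutions of this equation whose initial vector $(g(0),\dots,g^{(M-1)}(0))$ has norm one. The quantity $\max_{[1,2]}|g|$ is continuous in $(\mathbf a,\mathbf v)$ and the initial vector. It is positive, because a solution that vanishes on $[1,2]$ vanishes everywhere. Compactness gives a positive lower bound, and homogeneity completes the proof. $\square$

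For $\boldsymbol\theta,\boldsymbol\theta'\in\Theta_J$, let $F$ be the difference of the characteristic functions of $G_{\boldsymbol\theta}$ and $G_{\boldsymbol\theta'}$. Then $F\in\mathcal E_{2J}$ and $|F|\le2$. Define

$$h^2(\mathbf x)=\int\big\{f^{1/2}(y|\mathbf x;\boldsymbol\theta)-f^{1/2}(y|\mathbf x;\boldsymbol\theta')\big\}^2dy,\qquad \mathcal H(\boldsymbol\theta,\boldsymbol\theta')=\sum_Dr_D\,E\{h^2(\mathbf x)\mid\mathbf x\in D\}.$$

By Assumption 1 and Markov's inequality, there is a family of $K\le CL^d$ cells in $\{\|\mathbf x\|\le n^C\}$ whose union has probability at least $1-n^{-2}$. Let $\Omega$ be the event that all $\mathbf x_i$ lie in this union and that $n_D\ge nP(D)/2$ for each of these cells with $nP(D)\ge16L$. Chernoff's bound gives $P(\Omega)\ge1-C/n$.

**Lemma 4.** *On $\Omega$, for all $\varepsilon>0$, all $2\le N\le2J$, and all $\boldsymbol\theta,\boldsymbol\theta'$ with $F\in\mathcal E_N$,*

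$$I_N(\varepsilon)\,\|F\|_{1/\varepsilon}^2\le L^C\{1+\mathcal H(\boldsymbol\theta,\boldsymbol\theta')\}.$$

*Proof.* We first prove that, for every $\mathbf T$,

$$m(\mathbf T)\|F\|_{\mathbf T}^2\le L^C\{1+\mathcal H(\boldsymbol\theta,\boldsymbol\theta')\}.\tag{10}$$

This is immediate if $m(\mathbf T)\le32KL$. Otherwise some cell $D$ of the family meets $\{|x_l|\ge T_l\text{ for all }l\}$ and has $P(D)\ge S(\mathbf T)/(2K)\ge16L/n$. Since $\bar r\ge\lfloor r/K\rfloor$, we have $r_D\ge m(\mathbf T)/(4K)$.

Let $Q$ be the smallest closed box containing $D$. It contains $\prod_l[-T_l,T_l]$, and $\mathrm{vol}(Q)=2^d\mathrm{vol}(D)$. Index the components of both mixtures together, with signed weights $c_j$, and put

$$\Phi(s,\boldsymbol\xi)=\sum_{j=1}^{2J}c_j\exp\big(\mathrm ia_js-\sigma_j^2s^2/2+\mathrm i\boldsymbol\beta_j^{\mathrm T}\boldsymbol\xi\big).$$

Then $\Phi(0,\cdot)=F$. Let $\boldsymbol\xi^*$ attain $\|F\|_{\mathbf T}$. By Lemma 3, $|\Phi(s,\boldsymbol\xi^*)|\ge c\|F\|_{\mathbf T}$ for some $s\in[1,2]$. The function $\Psi(\mathbf x)=\Phi(s,s\mathbf x)$ belongs to $\mathcal E_{2J}$ and $\boldsymbol\xi^*/s\in Q$, so $\sup_Q|\Psi|\ge c\|F\|_{\mathbf T}$. Moreover, $\Psi(\mathbf x)$ is the difference of the two conditional characteristic functions of $y$ at $s$, so $|\Psi(\mathbf x)|\le2h(\mathbf x)$.

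Let $\mu$ be a median of $|\Psi(\mathbf x)|$ given $\mathbf x\in D$. By Assumption 3, the set $\{\mathbf x\in D:|\Psi(\mathbf x)|\le\mu\}$ has volume at least $L^{-C}\mathrm{vol}(Q)$. Then (5) gives $\mu\ge L^{-C}\|F\|_{\mathbf T}$. Since $E(h^2\mid\mathbf x\in D)\ge\mu^2/8$, (10) follows.

Now choose $\mathbf u_{\mathbf k}$ with $m(\mathbf u_{\mathbf k}/\varepsilon)\mathbf u_{\mathbf k}^{2\mathbf k}\ge I_N(\varepsilon)/2$ for each $\mathbf k\in H_N$. Apply Theorem 3 with $R=1/\varepsilon$, and put $\mathbf T=c\mathbf u/\varepsilon$ with $c$ from (8). By (6) and (8),

$$m(\mathbf T)\|F\|_{\mathbf T}^2\ge c\,\|F\|_{1/\varepsilon}^2\prod_{\mathbf k}\big\{m(\mathbf u_{\mathbf k}/\varepsilon)\mathbf u_{\mathbf k}^{2\mathbf k}\big\}^{\lambda_{\mathbf k}}\ge c\,I_N(\varepsilon)\|F\|_{1/\varepsilon}^2 .$$

Combining this with (10) proves the lemma. $\square$

The following likelihood bound is of a standard type (Wong and Shen, 1995).

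**Lemma 5.** *Under any $\boldsymbol\theta\in\Theta_J$, with probability at least $1-C/n$, the event $\Omega$ occurs and*

$$\ell^*(\boldsymbol\theta')-\ell^*(\boldsymbol\theta)\le CL-\mathcal H(\boldsymbol\theta,\boldsymbol\theta')/2\quad\text{for all }\boldsymbol\theta'\in\Theta_J.$$

*Proof.* Condition on the cell labels and the selected indices, and suppose $\Omega$ occurs. The selected pairs are then independent, and each covariate follows its conditional distribution in its cell. With probability at least $1-1/n$, all selected responses satisfy $|y|\le n^C$.

Round the intercepts, slopes and standard deviations of $\boldsymbol\theta'$ to a grid of mesh $\eta$ within their ranges. Round its weights up to multiples of $\eta$ and renormalize. The resulting $\boldsymbol\theta''$ has $p_j'\le(1+J\eta)p_j''$. When $\|\mathbf x\|,|y|\le n^C$, each component log-density is $n^C$-Lipschitz in its parameters. The same holds for the component density in $L^1(dy)$. Taking $\eta$ to be a sufficiently small power of $n$ therefore gives, on this range,

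$$f(y|\mathbf x;\boldsymbol\theta')\le e^{1/n}f(y|\mathbf x;\boldsymbol\theta''),\qquad\int|f(y|\mathbf x;\boldsymbol\theta')-f(y|\mathbf x;\boldsymbol\theta'')|\,dy\le1/n .$$

Hence $\ell^*(\boldsymbol\theta')\le\ell^*(\boldsymbol\theta'')+1$ and $\mathcal H(\boldsymbol\theta,\boldsymbol\theta'')\ge\mathcal H(\boldsymbol\theta,\boldsymbol\theta')/2-1$.

There are at most $n^C$ possible values of $\boldsymbol\theta''$. For each of them, independence gives

$$E\exp\big[\{\ell^*(\boldsymbol\theta'')-\ell^*(\boldsymbol\theta)\}/2\big]\le\exp\{-\mathcal H(\boldsymbol\theta,\boldsymbol\theta'')/2\}.$$

Markov's inequality and a union bound complete the proof. $\square$

### S3 Indistinguishable Mixtures

Suppose a scheme visits only units in a set $V$ determined by the covariates. For a general scheme, $V=\{1,\dots,n\}$.

**Lemma 6.** *Fix the covariates. Under two hypotheses, let the responses in $V$ be independent with densities $\bar f_i\pm\psi_i$, where $|\psi_i|\le\eta_i\bar f_i$ and $\eta_i\le1/2$. Then the Kullback–Leibler divergence between the two distributions of the record is at most*

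$$C\max_{U\subset V,\ |U|\le r}\ \sum_{i\in U}\eta_i^2 .$$

*Proof.* Condition on the external randomization and the past record, and suppose unit $i$ is visited. The likelihood of the past factors over the units. So the conditional densities $g^\pm$ of $y_i$ are proportional to $w(\bar f_i\pm\psi_i)$, where $w$ is the product of the functions $1-\pi$ from earlier visits to $i$. It follows that $g^+/9\le g^-\le9g^+$ and $|g^+-g^-|\le C\eta_ig^+$.

Let $\rho^\pm=\int\pi g^\pm$. Integrating the last bound against $\pi$ and against $1-\pi$ gives $|\rho^+-\rho^-|\le C\eta_i\min(\rho^+,1-\rho^+)$. The divergence of this step is at most its chi-squared divergence,

$$\int\pi\frac{(g^+-g^-)^2}{g^-}+\frac{(\rho^+-\rho^-)^2}{1-\rho^-}\le C\eta_i^2\rho^+,$$

where $0/0=0$. By the chain rule, the total divergence is at most $C$ times the expected sum of $\eta_i^2$ over the retained units. $\square$

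We use a product form of the finite-difference construction familiar from mixture lower bounds. Fix $\mathbf k\in H_{2J}\setminus\{\mathbf 0\}$ and $0<\Delta\le1/(3J)$. Let $\mathbf Z$ have independent $\mathrm{Bin}(k_l,1/2)$ coordinates. Let $G^+$ and $G^-$ be the distributions of $\Delta\mathbf Z$ given that $|\mathbf Z|$ is even and odd, respectively.

With $M=\prod_l(k_l+1)$, these distributions have $\lceil M/2\rceil$ and $\lfloor M/2\rfloor$ atoms in $[0,1]^d$, and $W(G^+,G^-)\ge\Delta$. Let $\boldsymbol\theta^\pm$ have zero intercepts, unit variances, and slope distributions either $G^\pm$ or $(G^\pm+G_0)/2$ for a common $G_0$. Put

$$g(\mathbf x)=\prod_l\min(1,\Delta L|x_l|)^{2k_l},\qquad\Gamma=\max_{U\subset V,\ |U|\le r}\ \sum_{i\in U}g(\mathbf x_i).$$

**Lemma 7.** *(a) If $E\Gamma\le C/L$, then for large $n$ the joint distributions of the covariates and the record under $\boldsymbol\theta^\pm$ are within total variation distance $1/3$.*

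*(b) If $I^{\mathbf k}(\Delta)\le L^{-4J-d-1}$, then $E\Gamma\le C/L$ for every scheme.*

*Proof.* (a) Let $\tau_l$ translate a function of $y$ by $\Delta x_l$. Without $G_0$, the conditional densities are $\bar f\pm\psi$, where

$$\bar f=\prod_l\Big(\frac{1+\tau_l}2\Big)^{k_l}\phi,\qquad\psi=\prod_l\Big(\frac{1-\tau_l}2\Big)^{k_l}\phi .$$

Define $\bar f_0$ and $\psi_0$ in the same way, using only the coordinates with $\Delta L|x_l|\le1$. The total shift in these coordinates is at most $2J/L$. For $|y|\le L$, $|y'-y|\le2J/L$ and $t\le2J$, we have $\phi(y')\asymp\phi(y)$ and $|\phi^{(t)}(y')|\le CL^t\phi(y)$. Writing the differences as integrals of derivatives, and using $|\psi_0|\le\bar f_0$ for $|y|>L$, gives

$$|\psi_0|\le Cg(\mathbf x)^{1/2}\bar f_0+\bar f_0\,1(|y|>L).$$

The last term has integral at most $n^{-2}$. Apply the remaining operators and use $|(1-\tau_l)\varphi|\le(1+\tau_l)|\varphi|$. With $\eta=Cg(\mathbf x)^{1/2}$, we obtain

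$$\int(|\psi|-\eta\bar f)_+\,dy\le n^{-2}.$$

Mixing with $G_0$ preserves this inequality.

Truncate $\psi$ to $[-\eta\bar f,\eta\bar f]$, and then shrink its positive or negative part to restore a zero integral. This changes $\psi$ by at most $2n^{-2}$ in $L^1$. By Markov's inequality, $\Gamma\le L^{-1/2}$ with probability tending to one. On this event $\eta_i\le1/2$ for all $i\in V$, and the modification changes each joint distribution of the responses in $V$ by at most $1/n$ in total variation. Lemma 6 bounds the divergence of the modified records by $CL^{-1/2}$. Pinsker's inequality proves (a).

(b) Let $\varepsilon=\Delta L$ and $\omega=L^{-d-1}$. Substituting $\mathbf u/L$ for $\mathbf u$ in (2) shows that $I^{\mathbf k}(\varepsilon)\le L^{2|\mathbf k|}I^{\mathbf k}(\Delta)\le\omega$. Consequently,

$$\mathbf u^{2\mathbf k}>\omega/r\quad\text{implies}\quad nS(\mathbf u/\varepsilon)\,\mathbf u^{2\mathbf k}\le\omega.\tag{11}$$

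For each $l$ with $k_l>0$, round $\min(1,\varepsilon|x_l|)$ down to a power of two, $u_l$. Then $g(\mathbf x)\le16^J\mathbf u^{2\mathbf k}$. If $g(\mathbf x)>16^J\omega/r$, then $\mathbf u^{2\mathbf k}>\omega/r$, which leaves at most $CL^d$ possible rounded values. The probability of each value is at most the limit of $S(\mathbf u/\varepsilon)$ as the remaining coordinates of $\mathbf u$ tend to zero. By (11),

$$nE\big[g(\mathbf x)\,1\{g(\mathbf x)>16^J\omega/r\}\big]\le CL^d\omega=C/L.$$

The other units contribute at most $16^J\omega$ to $\Gamma$. $\square$

### S4 Proof of Theorem 1

*Upper bound.* We first show that

$$W(G_{\boldsymbol\theta},G_{\boldsymbol\theta'})\le C\sup_{0<\varepsilon\le1}\varepsilon\|F\|_{1/\varepsilon}.\tag{12}$$

Take a minimum spanning tree on the atoms of the two distributions. Deleting an edge of length $\varepsilon$ splits the atoms into sets $U$ and $U^c$ at distance at least $\varepsilon$. Transport along the tree moves mass $|G_{\boldsymbol\theta}(U)-G_{\boldsymbol\theta'}(U)|$ across this edge. By Lemma 1, this mass is at most $C\|F\|_{1/\varepsilon}$. If $\varepsilon>1$, use $\varepsilon\le2B$ and $\|F\|_{1/\varepsilon}\le\|F\|_1$. Summing over fewer than $2J$ edges proves (12).

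Take $\boldsymbol\theta'=\tilde{\boldsymbol\theta}$. On the event in Lemma 5, $\mathcal H(\boldsymbol\theta,\tilde{\boldsymbol\theta})\le CL$. Lemma 4 then gives $I_{2J}(\varepsilon)\|F\|_{1/\varepsilon}^2\le L^C$ for all $\varepsilon$.

If $\varepsilon\le2\varepsilon_*$, then $\varepsilon\|F\|_{1/\varepsilon}\le4\varepsilon_*$. If $2\varepsilon_*<\varepsilon\le1$, write $\varepsilon=(2\varepsilon_*)^\lambda$ with $0\le\lambda<1$. Since $I_{2J}(2\varepsilon_*)\ge1$, (9) gives $I_{2J}(\varepsilon)\ge cr^{1-\lambda}$. Therefore

$$\varepsilon\|F\|_{1/\varepsilon}\le L^C(2\varepsilon_*)^\lambda(r^{-1/2})^{1-\lambda}\le L^C(2\varepsilon_*+r^{-1/2}).$$

Now apply (12). Outside the event the loss is at most $2B$, which adds at most $C/n$ to the risk.

*Lower bound.* Take zero intercepts, unit variances, and slopes $\mathbf 0$ and $\mathbf e_1=(1,0,\dots,0)$ with weights $(1\pm\eta)/2$ and $(1\mp\eta)/2$. The two slope distributions are at distance $\eta$, and Lemma 6 bounds the divergence by $Cr\eta^2$. Le Cam's two-point argument with $\eta=cr^{-1/2}$ gives $\mathcal R(n,r)\ge cr^{-1/2}$.

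Next put $a=L^{4J+d+1}$ and $\Delta=\varepsilon_*/(2a)$, which is at most $1/(3J)$ for large $n$. It remains to prove that $\mathcal R(n,r)\ge c\Delta$, and we may assume $\Delta>r^{-1/2}$. Write $\varepsilon_*/2=\Delta^\lambda$ with $0<\lambda<1$. Then $r^{1-\lambda}\ge\Delta^{-2(1-\lambda)}=a^2$, and (9) gives

$$1>I_{2J}(\varepsilon_*/2)\ge ca^2I_{2J}(\Delta)^\lambda .$$

Hence $I_{2J}(\Delta)\le1/a$. A minimizing $\mathbf k$ in (2) is nonzero, since $I^{\mathbf 0}=r$. The corresponding $G^\pm$ have at most $J$ atoms each and are at distance at least $\Delta$. Lemma 7 and the two-point argument give $\mathcal R(n,r)\ge\Delta/6$. $\square$

### S5 Proof of Theorem 2

(a) Work on the event in Lemma 5. If $\boldsymbol\theta\in\Theta_j$, a larger model improves on $\ell^*(\boldsymbol\theta)$ by at most $CL<L^2$. Thus $\tilde J\le j$.

Now let $\boldsymbol\theta\in\Theta_{J_0}(\Delta)$ and $\boldsymbol\theta'\in\Theta_{J_0-1}$, so that $F\in\mathcal E_{2J_0-1}$. The open balls of radius $\Delta/2$ around the true slopes are disjoint, so one of them contains no slope of $\boldsymbol\theta'$. Apply Lemma 1 to its center. Together with (6), this gives

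$$4^{-J}\le C\|F\|_{2/\Delta}\le C\|F\|_{1/\Delta}.$$

If the constant in the theorem is large enough, Lemma 4 yields $\mathcal H(\boldsymbol\theta,\boldsymbol\theta')\ge L^3$. By Lemma 5, $\ell^*(\boldsymbol\theta')<\ell^*(\boldsymbol\theta)-JL^2$ for all such $\boldsymbol\theta'$. Thus $\tilde J\ge J_0$.

(b) Let $\mathbf k$ attain $I_{2J_0-1}(\Delta)$. Then $\mathbf k\neq\mathbf 0$ and $M=\prod_l(k_l+1)\le2J_0-1$. We choose a uniform distribution $G_0$, taking new atoms from $-\Delta\mathbf e_1,-2\Delta\mathbf e_1,\dots$ in order.

- If $M$ is odd, $G_0$ has $J_0-(M+1)/2$ new atoms. It is omitted if this number is zero.
- If $M$ is even, $G_0$ has one atom of $G^-$ and $J_0-1-M/2$ new atoms.

The resulting mixtures have exactly $J_0$ and $J_0-1$ atoms in $[-1,1]^d$. In each, the atoms are at least $\Delta$ apart and have weights at least $\min\{2^{-|\mathbf k|},1/(2J)\}\ge4^{-J}$. By Lemma 7, the two error probabilities of any rule sum to at least $2/3$. $\square$

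### S6 Proofs for the Examples

*Verification of the assumptions.* Assumption 1 is immediate in all the stated cases.

The vector $(\log|x_l|)_l$ has a log-concave density for the standard normal, lognormal, standard multivariate $t$ and independent $t$ distributions. Its joint survival function is then log-concave, because integrating out variables preserves log-concavity (Prékopa, 1973). This is Assumption 2 with $A=1$. For a normal or $t$ distribution with general location and nonsingular scale, comparison of densities gives $cS_0(C\mathbf T)\le S(\mathbf T)\le CS_0(c\mathbf T)$, where $S_0$ is the standard version. Assumption 2 follows with a larger $A$.

The $t$ densities vary by a bounded factor on each cell, which gives Assumption 3. For normal and lognormal distributions, Gaussian tail bounds give $|x_l\,\partial_l\log q|\le C\log\{e/P(D)\}$ on $D$. Every point of $D$ therefore lies in a sub-box of $D$, with relative side lengths $c/\log\{e/P(D)\}$, on which $q$ varies by a bounded factor. Integrating over this sub-box gives Assumption 3.

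*Proof of Corollary 1.* By Theorem 1, it suffices to find $\varepsilon_*$.

(a) For $\varepsilon\le1$, taking $\mathbf u=\varepsilon\mathbf u_0$ and using $|\mathbf k|\le2J-1$ gives $I_{2J}(\varepsilon)\ge cr\varepsilon^{4J-2}$. Conversely, suppose $I_{2J}(\varepsilon)\ge1$ and take $\mathbf k=(2J-1)\mathbf e_1$. Then some $u_1$ satisfies $ru_1^{4J-2}\ge1/2$ and $nP(|x_1|\ge u_1/\varepsilon)\ge1/2$. The second inequality forces $u_1\le C\varepsilon L^{1/2}$. Hence $\varepsilon_*\approx r^{-1/(4J-2)}$.

(c) Here $S(\mathbf T)\asymp\prod_l\max(1,T_l)^{-\alpha}$. First suppose equality holds. For $\varepsilon\le1$, we may restrict (2) to $u_l=\varepsilon^{t_l}$ with $\mathbf t\in[0,1]^d$. Then

$$m(\mathbf u/\varepsilon)\,\mathbf u^{2\mathbf k}=\min_{0\le\lambda\le1}r^{1-\lambda}n^\lambda\,\varepsilon^{\sum_l\{2k_lt_l+\lambda\alpha(1-t_l)\}}.$$

The logarithm of the expression being minimized is affine in each of $\lambda$ and $\mathbf t$. The minimax theorem lets us maximize over $\mathbf t$ first. Minimizing afterwards over $\mathbf k$ gives

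$$I_{2J}(\varepsilon)=\min_{0\le\lambda\le1}r^{1-\lambda}n^\lambda\varepsilon^{\kappa(\lambda\alpha)},\qquad\varepsilon_*=\sup_{0<\lambda\le1}(r^{1-\lambda}n^\lambda)^{-1/\kappa(\lambda\alpha)}.$$

Constant factors in $S$ act as constant factors in $n$. They change $\varepsilon_*$ by a bounded factor, because $\kappa(\lambda\alpha)\ge\lambda\min(2,\alpha)$.

(b) Here $S(\mathbf T)\asymp\max(1,\|\mathbf T\|)^{-\alpha}$. With this form of $S$, replacing every $u_l$ by $\|\mathbf u\|$ cannot decrease the expression in (2). So only $|\mathbf k|$ matters, and its largest value is $2J-1$. The calculation reduces to part (c) with $d=1$, where $\kappa(a)=\min(4J-2,a)$. The supremum is attained at $\lambda=\min\{1,(4J-2)/\alpha\}$. $\square$

For the lower bound in (4), take $\mathbf u=(1,\dots,1)$. For the upper bound, take $\mathbf k=(2J_0-2)\mathbf e_1$ and use $S(\mathbf u/\Delta)\le C(\Delta/u_1)^\alpha$.

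*Proof of Corollary 2.* Take $\mathbf k=(1,1,1,0,\dots,0)\in H_{2J}$ and $\Delta=r^{-1/4}L^{-2}$. Let $V_l$ be the set of the at most $2r$ units that are extreme in coordinate $l$, and let $V=\bigcup_lV_l$. For each $l$, choose distinct $l',l''\in\{1,2,3\}\setminus\{l\}$. Then $g(\mathbf x_i)\le(\Delta L)^4x_{il'}^2x_{il''}^2$. These two coordinates are independent of each other and of $V_l$, and they have finite second moments. Thus $E\Gamma\le Cr(\Delta L)^4=CL^{-4}$. Lemma 7(a) and the two-point argument give worst-case risk at least $\Delta/6$. $\square$
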